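\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}} \def\F{\mathbb{F}} \def\P{\mathbb{P}}
\def\Q{\mathbb{Q}} \def\R{\mathbb{R}}
\def\Ac{\mathcal{A}} \def\Bc{\mathcal{B}} \def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}} \def\Hc{\mathcal{H}} \def\Jc{\mathcal{J}}
\def\Lc{\mathcal{L}} \def\Pc{\mathcal{P}} \def\Qc{\mathcal{Q}}
\def\Pf{\mathfrak{P}} \def\Om{\Omega} \def\om{\omega}
\def\eps{\varepsilon} \def\Up{\Upsilon}
\def\xb{\mathbf{x}} \def\yb{\mathbf{y}} \def\zb{\mathbf{z}} \def\bb{\mathbf{b}}
\def\mub{\overline{\mu}} \def\nub{\bar{\nu}} \def\dd{\mathrm{d}}
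\def\as{\mathsf{a}} \def\fs{\mathsf{f}} \def\gs{\mathsf{g}} \def\Hs{\mathsf{H}}

\title{McKean--Vlasov optimal control with additive common noise:\\
when one observed moment is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non--Markovian McKean--Vlasov control problems in which the agents observe neither the common noise nor the conditional distribution of the population. The coefficients are Lipschitz, the control is added to the drift, the idiosyncratic noise is non--degenerate and the common noise is additive. Each agent knows its own past, a private random number, and the past of one scalar moment of the population. We prove that this is enough to approximate every fully informed control, in any dimension. The moment can be that of any Lipschitz $C^1$ function which depends on the control or, when the law of the control does not enter the dynamics, that of any non--constant $C_b^\infty$ function of the state. The mean of one coordinate is in general not enough. For bounded drifts and a smooth positive convolution volatility, the agents' own trajectories give the full--information value for all rewards if and only if the convolution kernel is not constant.
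\end{abstract}

\section{Introduction}

How much must the members of a large population know about each other in order to behave optimally? We ask this question for the controlled McKean--Vlasov equation
\begin{equation}\label{eq:state}
\dd X_s=\big(b(s,X,\mub_s)+\alpha_s\big)\dd s+\sigma(s,X,\mub_s)\dd W_s+\sigma_0\dd B_s,
\qquad \mub_s=\Lc\big(X_{s\wedge\cdot},\alpha_s\,\big|\,B\big),
\end{equation}
where $W$ is the noise of one agent and $B$ is the noise shared by all of them.

\medskip
Djete, Possama\"i and Tan \cite{DPT1} established the dynamic programming principle (DPP) for three formulations of such problems: weak, strong, and $\mathbb B$--strong, the last of which goes back to Pham and Wei \cite{PW}. Their Remark 3.5 discusses which of these information structures is natural for a finite population. The corresponding limit theorems are proved in \cite{DPT2}, in Cardaliaguet, Daudin, Jackson and Souganidis \cite{CDJS}, and in Bouchard and Tan \cite{BT}. In all three formulations the control may depend on $B$, and the finite population is run by a planner who sees everybody. An individual agent who only watches its own trajectory sees a mixture of $W$ and $B$.

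\medskip
Without common noise this is harmless, because the law of the population is deterministic. Under a convexity condition, controls of the form $\alpha(s,X_s)$ are then sufficient, see Lacker \cite{L}. With common noise, Lacker, Shkolnikov and Zhang \cite[Section 8]{LSZ} reduce the problem to controls which depend on $X_s$ and on its \emph{whole} conditional law. Observation of the whole distribution is also the premise of Arabneydi and Mahajan \cite{AM}. When the common randomness is hidden and observations are private, Bayraktar and Kara \cite{BK} set up the problem, in discrete time, on laws of entire histories. In macroeconomics it is customary since Krusell and Smith \cite{KS} to let agents track a few moments of the distribution, and to regard this as an approximation. We know of no earlier result, for non--linear dynamics and general rewards, showing that finitely many moments can be enough for the exact value.

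\medskip
Our main result, Theorem \ref{thm:main}, is that one moment can be enough. Let $b$ and $\sigma$ be Lipschitz, $\sigma$ bounded and uniformly elliptic, $\sigma_0$ constant and injective, and let the control set be a convex body. Give each agent a private random number, its own past, and the past of
\[
Y_s=\E\big[\phi(X_s,\alpha_s)\,\big|\,B\big].
\]
Here $\phi$ is either a Lipschitz $C^1$ function which depends on the control, or a non--constant $C_b^\infty$ function of the state alone. In the second case we ask that the law of the control does not enter $b$ and $\sigma$. Then Lipschitz feedbacks of these observations are dense in the set of all controls. No relation is required between $\phi$ and the rewards, nor between $\phi$ and the dimension of the common noise.

\medskip
An agent can read its volatility from its own path. Hence, if the volatility determines such a moment, no public signal is needed at all. The same is true for McKean's volatility $\int\phi(x,y)m(\dd y)$, with a smooth positive definite kernel which depends on $y$ for every $x$. Conversely, for bounded $b$, a strict loss occurs for some rewards when the volatility does not depend on the law, whatever the interaction in the drift. Observing the mean of one coordinate does not in general remove this loss (Theorem \ref{thm:gap}). For two standard classes of volatilities this gives a necessary and sufficient condition (Corollary \ref{cor:iff}). When there is no loss, the decentralised problem inherits the DPP under the conditions of \cite{DPT1}, and large finite populations achieve the full--information value in the limit (Corollaries \ref{cor:dpp} and \ref{cor:N}).

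\medskip
Let us describe the proof when $X=(X^1,X^2)$, $\sigma_0=\mathrm I_2$ and $\phi(x)=\cos x^1$. The signal seems to say nothing about $B^2$, and the effect of the controls on it is blurred by $B^1$. However, its quadratic variation gives $\E[\sin X^1_s|B]^2$, and thus $|\E[\mathrm e^{\mathrm iX^1_s}|B]|^2$. This last process has no martingale part, so an arbitrarily small group of agents can send messages through its derivative. Three difficulties arise in general. First, a noiseless combination has to be found for every $\phi$. This is an algebraic statement (Lemma \ref{lem:algebra}), and it is the step which fails for the mean. Second, the combination must not degenerate along the trajectory (Lemma \ref{lem:nonvanish}). Third, the senders do not know $B$, and their messages are averaged with a weight which itself depends on $B$. We remove the weight by comparing randomly chosen groups which use different drifts (Lemma \ref{lem:identify}).

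\medskip
The use of controls as messages is classical in team theory, see Witsenhausen \cite{Wi}. Bismut \cite{Bi} and Sandell and Athans \cite{SA} noticed that it costs almost nothing when actions are observed exactly. Quadratic variation serves as an additional noiseless observation in the filtering theory of Crisan, Kouritzin and Xiong \cite{CKX}. We borrow these two ideas.

\medskip
Section \ref{sec:form} defines the control problems and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proofs}. Two standard facts are collected in the appendix.

\medskip
{\bf Notations.} $(i)$ We fix $T>0$ and write $\Cc^n:=C([0,T],\R^n)$, $\|\xb\|_s:=\sup_{r\le s}|\xb_r|$ and $\|\xb\|:=\|\xb\|_T$. The space $\Pc_2(E)$ of probability measures with a finite second moment carries the Wasserstein distance $\mathcal W_2$. $(ii)$ A function is in $C_b^\infty$ if it is smooth and bounded, and each of its derivatives is bounded. $(iii)$ The control set $U\subset\R^n$ is compact and convex, with non--empty interior. The letter $C$ denotes constants which may change from line to line.

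\section{Fully informed and decentralised formulations}\label{sec:form}

The coefficients are a matrix $\sigma_0\in\R^{n\times\ell}$, with $\ell\ge1$, and maps
\[
(b,\sigma):[0,T]\times\Cc^n\times\Pc_2(\Cc^n\times U)\longrightarrow\R^n\times\R^{n\times n},
\qquad \phi:\R^n\times\R^n\times U\longrightarrow\R^d .
\]
The following conditions are always in force.

\begin{assumption}\label{ass:standing}
The maps $b$ and $\sigma$ are continuous, non--anticipative, and Lipschitz in $(\xb,\nub)$ uniformly in time. The map $\sigma$ is bounded and $\sigma\sigma^\top\ge\mathrm I_n/C$. The matrix $\sigma_0$ has rank $\ell$, and $\phi$ is Lipschitz.
\end{assumption}

By \emph{rewards} we mean continuous real functions $L$ on $[0,T]\times\Cc^n\times\Pc_2(\Cc^n\times U)\times U$ and $g$ on $\Cc^n\times\Pc_2(\Cc^n)$, which grow at most linearly in $\|\xb\|^2$ and in the second moment of the measure.

\subsection{The fully informed formulation}

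Fix $(t,\nu)\in[0,T]\times\Pc_2(\Cc^n)$. We work on a product $(\Om,\P)=(\Om^0\times\Om^1,\P^0\otimes\P^1)$ of canonical spaces. The first factor carries an $\ell$--dimensional Brownian motion $B$. The second carries three independent elements: a uniform variable $\eta$ on $[0,1]$, a path $\xi$ with law $\nu$, and an $n$--dimensional Brownian motion $W$. Both Brownian motions start at time $t$. Let $\F=(\Fc_s)_{s\ge t}$ be the completed filtration generated by $(\eta,\xi_{t\wedge\cdot},W,B)$, and $\Ac$ the set of $U$--valued $\F$--progressive processes.

For $\alpha\in\Ac$, equation \eqref{eq:state} has a unique square--integrable solution $X^\alpha$ with $X^\alpha_{t\wedge\cdot}=\xi_{t\wedge\cdot}$. With $\mu^\alpha_s:=\Lc(X^\alpha_{s\wedge\cdot}|B)$, we set
\[
J(\alpha):=\E\bigg[\int_t^TL(s,X^\alpha_{s\wedge\cdot},\mub^\alpha_s,\alpha_s)\dd s+g(X^\alpha,\mu^\alpha_T)\bigg],
\qquad V(t,\nu):=\sup_{\alpha\in\Ac}J(\alpha).
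\]
Every $\alpha\in\Ac$ defines a weak control in the sense of \cite{DPT1}, and the strong controls are those which do not use $\eta$. So the strong and weak values of \cite{DPT1} satisfy $V_S\le V\le V_W$.

\subsection{Two decentralised formulations}

The signal received by an agent, and its running integral, are
\begin{equation}\label{eq:signal}
Y^\alpha_s:=\int\phi(X^\alpha_s,\yb_s,u)\,\mub^\alpha_s(\dd\yb,\dd u),\qquad \Up^\alpha_s:=\int_t^{s\vee t}Y^\alpha_r\dd r .
\end{equation}
When $\phi(x,y,u)$ does not depend on $x$, all agents receive the same signal.

\begin{definition}
A feedback is a Borel map $\as:[0,T]\times[0,1]\times\Cc^n\times\Cc^d\to U$ which is Lipschitz in its last two arguments, uniformly in the first two. It is an own--state feedback if it does not depend on its last argument.
\end{definition}

By Lemma \ref{lem:wellposed}, a feedback determines a unique $\alpha^\as\in\Ac$ through the closed--loop relation $\alpha_s=\as(s,\eta,X^\alpha_{s\wedge\cdot},\Up^\alpha_{s\wedge\cdot})$. Let $V_Y(t,\nu)$ be the supremum of $J(\alpha^\as)$ over all feedbacks, and $V_X(t,\nu)$ the supremum over own--state feedbacks. Then $V_X\le V_Y\le V$.

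\section{The equivalence of the formulations}\label{sec:main}

\subsection{One moment is enough}

\begin{assumption}\label{ass:signal}
One of the following three conditions holds.
\begin{itemize}
\item[{\rm(S1)}] The map $\phi$ is $C^1$ and, for every $x$, $\partial_u\phi(x,\cdot,\cdot)$ is not identically zero.
\item[{\rm(S2)}] We have $\phi(x,y,u)=\phi(y)$, with $\phi\in C_b^\infty$ not constant.
\item[{\rm(S3)}] We have $\phi(x,y,u)=\phi(x,y)$, where $\phi\in C_b^\infty$ takes values in the symmetric $n\times n$ matrices and $\phi\ge\mathrm I_n/C$. For every $x$ the map $\phi(x,\cdot)$ is not constant, and $\sigma(s,\xb,\nub)=\int\phi(\xb_s,\yb_s)\nub(\dd\yb,\dd u)$.
\end{itemize}
In cases {\rm(S2)} and {\rm(S3)}, $b$ and $\sigma$ depend on $\nub$ only through its marginal on $\Cc^n$.
\end{assumption}

In (S1) and (S2) one may take $d=1$. We say that \emph{the volatility reveals the signal} if $\int\phi(\xb_s,\yb_s,u)\nub(\dd\yb,\dd u)$ is a Borel function of $\big(s,\xb_{s\wedge\cdot},\sigma\sigma^\top(s,\xb,\nub)\big)$. This is automatic under (S3).

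\begin{theorem}\label{thm:main}
Let Assumptions {\rm\ref{ass:standing}} and {\rm\ref{ass:signal}} hold. For every $(t,\nu)$ and $\alpha\in\Ac$, there are feedbacks $(\as_k)_{k\ge1}$ such that
\[
\lim_{k\to\infty}\E\bigg[\int_t^T|\alpha^{\as_k}_s-\alpha_s|^2\dd s+\|X^{\alpha^{\as_k}}-X^\alpha\|^2\bigg]=0 .
\]
In particular $V_Y=V$ for all rewards. If the volatility reveals the signal, the $\as_k$ can be chosen to be own--state feedbacks, and $V_X=V$ for all rewards.
\end{theorem}

The approximation comes from an exact statement. Call $\alpha^0\in\Ac$ \emph{simple} if there is a grid $t=t_0<\dots<t_N=T$ such that $\alpha^0=\zeta_i$ on $[t_i,t_{i+1})$, with $\zeta_i$ a Borel function of $(\eta,\xi_{t\wedge\cdot},W_{t_i\wedge\cdot},B_{t_i\wedge\cdot})$.

\begin{theorem}\label{thm:reveal}
Let Assumptions {\rm\ref{ass:standing}} and {\rm\ref{ass:signal}} hold. For every simple control $\alpha^0$ and every $\eps\in(0,1)$, there is $\alpha\in\Ac$, equal to $\alpha^0$ on $\{\eta\ge\eps\}$, such that the completed filtration generated by $(\eta,X^\alpha,\Up^\alpha)$ is equal to $\F$.
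\end{theorem}

\begin{remark}
$(i)$ Bounded controls are dense among square--integrable ones. Applying Theorem {\rm\ref{thm:main}} to large balls $U$, we see that under {\rm(S2)} or {\rm(S3)} it also covers $\R^n$--valued controls with a quadratic cost.

$(ii)$ The feedbacks have memory and use $\eta$. We obtain no bound on their Lipschitz constants, and hence no rate. Degenerate or controlled volatilities, and non--constant $\sigma_0$, are not covered.
\end{remark}

\subsection{When information is lost}

\begin{theorem}\label{thm:gap}
Let Assumption {\rm\ref{ass:standing}} hold with $b$ bounded. Let $\phi(x,y,u)=c\cdot y$, where either $c=0$, or $\sigma_0^\top c\ne0$ and $\ell\ge2$. Suppose that $\sigma(s,\xb,\nub)=\hat\sigma\big(s,\xb_{s\wedge\cdot},\int c\cdot\yb_s\,\dd\nub\big)$, with $\hat\sigma$ bounded, Lipschitz and uniformly elliptic. Then there is a bounded reward $L$ such that, with $g=0$,
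\[
V_Y(0,\nu)<V(0,\nu)\quad\mbox{for all }\nu\in\Pc_2(\Cc^n).
\]
The inequality remains strict if the left--hand side is replaced by the supremum of $J$ over all $\alpha\in\Ac$ adapted to $(\eta,X^\alpha,\Up^\alpha)$.
\end{theorem}

For instance, let $n\ge2$, $b=0$ and $\sigma=\sigma_0=\mathrm I_n$. Then the signal $\E[\tanh X^1_s|B]$ is always sufficient, whereas $\E[X_s^1|B]$ is not.

\begin{corollary}\label{cor:iff}
Let Assumption {\rm\ref{ass:standing}} hold, with $b$ bounded and independent of the law of the control. Suppose that, for some $\kappa\in C_b^\infty$, one of the following holds:
\begin{itemize}
\item[$(i)$] $\sigma(s,\xb,\nub)=\int\kappa(\xb_s-\yb_s)\dd\nub$, where $\kappa$ takes symmetric values and $\kappa\ge\mathrm I_n/C$;
\item[$(ii)$] $\sigma(s,\xb,\nub)=\hat\sigma\big(s,\xb_{s\wedge\cdot},\int\kappa(\yb_s,u)\dd\nub\big)$, where $\kappa$ is defined on $\R^n\times U$, $\hat\sigma$ is bounded, Lipschitz and uniformly elliptic, and $\hat\sigma\hat\sigma^\top$ is injective in its last argument.
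\end{itemize}
Then $V_X=V$ for all rewards if and only if $\kappa$ is not constant.
\end{corollary}

\begin{proof}
If $\kappa$ is constant, apply Theorem \ref{thm:gap} with $c=0$. Otherwise (S3) holds in case $(i)$. In case $(ii)$, (S1) or (S2) holds, according to whether or not $\kappa$ depends on $u$. The volatility then reveals the signal, because an injective Borel map between Polish spaces has a Borel left inverse. Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Dynamic programming and finite populations}

\begin{corollary}\label{cor:dpp}
Let Assumptions {\rm\ref{ass:standing}} and {\rm\ref{ass:signal}} hold. Suppose that the rewards are bounded, and that $b$ and $\sigma$ extend to all probability measures on $\Cc^n\times U$, continuously for the weak topology. Then $V_Y=V_S=V_W$. Moreover, for every $[t,T]$--valued stopping time $\tau$ of the natural filtration of $B$,
\[
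V_Y(t,\nu)=\sup_{\as}\E\bigg[\int_t^\tau L\big(s,X^{\alpha^\as}_{s\wedge\cdot},\mub^{\alpha^\as}_s,\alpha^\as_s\big)\dd s+V_Y\big(\tau,\mu^{\alpha^\as}_\tau\big)\bigg],
\]
where the supremum is over feedbacks. If the volatility reveals the signal, the same holds for $V_X$ and own--state feedbacks.
\end{corollary}

Thus $\mu_\tau$ remains the right state variable, although no agent observes it.

\medskip
Consider finally $N$ agents who share $B$, have independent copies of $(\eta,\xi,W)$, and all use a feedback $\as$. In \eqref{eq:state}, in \eqref{eq:signal} and in the rewards, replace the conditional laws by empirical measures. Let $J^N(\as)$ be the expected average reward.

\begin{corollary}\label{cor:N}
Under Assumptions {\rm\ref{ass:standing}} and {\rm\ref{ass:signal}}, $\liminf_{N\to\infty}\sup_\as J^N(\as)\ge V(t,\nu)$. If the volatility reveals the signal, own--state feedbacks suffice.
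\end{corollary}

So whenever the values of the centrally planned $N$--agent problems converge to $V$ (see \cite{CDJS,DPT2} for sufficient conditions), the advantage of the planner tends to zero.

\section{Proofs of the main results}\label{sec:proofs}

We take $t=0$ to lighten the notation. For $t>0$, time integrals start at $t$ and the initial path plays the role of $X_0$.

\subsection{A population with reporters}\label{sec:reporters}

Fix a simple control $\alpha^0$, with grid $(t_i)$ and values $(\zeta_i)$, and fix $\eps\in(0,1)$. Let $\Bc$ be a countable dense subset of $C([0,T],U)$. Let $\Qc$ be a countable set of $1$--Lipschitz maps $\Cc^n\to U$, such that every $1$--Lipschitz map $\Cc^n\to U$ is the pointwise limit of a sequence in $\Qc$. It exists because $\Cc^n$ is separable.

Choose triples $(\beta^j,q^j,\tau_j)\in\Bc\times\Qc\times(0,T)$, $j\ge1$, such that the $\tau_j$ are distinct, avoid the grid, and
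\begin{equation}\label{eq:dense}
\{\tau_j:(\beta^j,q^j)=(\beta,q)\}\ \mbox{is dense in }[0,T]\mbox{ for every }(\beta,q)\in\Bc\times\Qc .
\end{equation}
Split $[0,\eps)$ into intervals $I_j$ with lengths $\eps_j>0$. By Lemma \ref{lem:wellposed}, there is a unique $\alpha\in\Ac$ such that, with $X:=X^\alpha$,
\begin{equation}\label{eq:reporters}
\alpha_s=\begin{cases}
\alpha^0_s,&\mbox{if }\eta\ge\eps,\\
\beta^j_s,&\mbox{if }\eta\in I_j\mbox{ and }s<\tau_j,\\
q^j(X_{\tau_j\wedge\cdot}),&\mbox{if }\eta\in I_j\mbox{ and }s\ge\tau_j.
\end{cases}
\end{equation}
We call the agents with $\eta<\eps$ \emph{reporters}, and we drop the superscript $\alpha$. For $\beta\in\Bc$, let $\widehat X^\beta$ solve
\begin{equation}\label{eq:test}
\dd\widehat X^\beta_s=\big(b(s,\widehat X^\beta,\mub_s)+\beta_s\big)\dd s+\sigma(s,\widehat X^\beta,\mub_s)\dd W_s+\sigma_0\dd B_s,\qquad\widehat X^\beta_0=X_0 ,
\end{equation}
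where $\mub$ is the flow generated by $\alpha$. This process does not depend on $\eta$. On $\{\eta\in I_j\}$ we have $X=\widehat X^{\beta^j}$ up to time $\tau_j$.

\medskip
We now freeze the common noise. A stochastic integral against $W$ is an almost sure limit of elementary integrals, so its sections are stochastic integrals on $\Om^1$. Hence there is a Borel set $\Om^0_*$ of full measure with the following property. For $\bb\in\Om^0_*$, the sections of $X$ and of all the $\widehat X^\beta$ are square--integrable, and satisfy the above relations on $\Om^1$ with $B$ replaced by $\bb$. We take $\mub_s(\bb)$ to be the law of $(X_{s\wedge\cdot},\alpha_s)(\bb,\cdot)$ under $\P^1$, which is c\`adl\`ag in $s$. We also set
\[
\lambda^\beta_s(\bb):=\P^1\circ\big(\widehat X^\beta_{s\wedge\cdot}(\bb,\cdot)\big)^{-1}.
\]
When two paths $\bb,\bb'$ are compared, a prime marks the objects attached to $\bb'$.

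\subsection{Technical lemmata}

\subsubsection{Decoding the reports}

Let $I\subset(0,T)$ be an open interval. A \emph{test function} is a continuous map $\Psi:I\times\R^n\times U\to\R$ such that $|\Psi_s(y,u)|\le C(1+|y|)$ and $\partial_u\Psi$ is bounded and continuous. We write $\langle\mub_s,\Psi_s\rangle:=\int\Psi_s(\yb_s,u)\mub_s(\dd\yb,\dd u)$.

\begin{lemma}\label{lem:read}
Let $\bb,\bb'\in\Om^0_*$ and let $\Psi,\Psi'$ be test functions. Suppose that $s\mapsto\langle\mub_s,\Psi_s\rangle-\langle\mub'_s,\Psi'_s\rangle$ is continuous on $I$. Then, for all $s\in I$, $\beta\in\Bc$ and $u$ in the interior of $U$,
\[
\partial_u\Psi_s(\yb_s,u)\,\lambda^\beta_s(\dd\yb)=\partial_u\Psi'_s(\yb_s,u)\,\lambda'^{\beta}_s(\dd\yb).
\]
\end{lemma}

\begin{proof}
For $\beta\in\Bc$ and a $1$--Lipschitz map $q:\Cc^n\to U$, put
\[
R^{\beta,q}_s:=\int\big(\Psi_s(\yb_s,q(\yb))-\Psi_s(\yb_s,\beta_s)\big)\lambda^\beta_s(\dd\yb).
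\]
By dominated convergence this is continuous in $s$. The control can jump at $\tau_j$ only on $\{\eta\in I_j\}$, and $\eta$ is independent of $\widehat X^{\beta^j}$. So the jump of $\langle\mub_s,\Psi_s\rangle$ at $\tau_j$ is $\eps_jR^{\beta^j,q^j}_{\tau_j}$. By \eqref{eq:dense} and continuity, $R^{\beta,q}=R'^{\beta,q}$ on $I$ for all $q\in\Qc$, and then for all $1$--Lipschitz $q$. Take $q=u+\delta\chi$, with $\chi:\Cc^n\to\R^n$ bounded and Lipschitz and $\delta$ small, and differentiate at $\delta=0$. Since $\chi$ is arbitrary, the result follows.
\end{proof}

Call $s\in(0,T)$ a \emph{matching time} for $(\bb,\bb')$ if there are bounded continuous functions $w,w':\R^n\to\R$, with $w\not\equiv0$, such that
\begin{equation}\label{eq:match}
w(\yb_s)\lambda^\beta_s(\dd\yb)=w'(\yb_s)\lambda'^{\beta}_s(\dd\yb)\quad\mbox{for all }\beta\in\Bc .
\end{equation}
The weights may differ, but they do not depend on $\beta$.

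\begin{lemma}\label{lem:identify}
Let $\bb,\bb'\in\Om^0_*$. If $s$ is a matching time for $(\bb,\bb')$, then $\bb=\bb'$ on $[0,s]$.
\end{lemma}

\begin{proof}
{\it Step 1: the weights cancel.} Fix $\beta^0\in\Bc$, and write $\lambda:=\lambda_s^{\beta^0}$ and $\lambda':=\lambda'^{\beta^0}_s$. On $\Cc^n$, with its right--continuous canonical filtration, define for $r\le s$
\[
a_r:=\sigma\sigma^\top(r,\yb,\mub_r),\qquad
M_r:=\yb_r-\yb_0-\sigma_0\bb_r-\int_0^r\big(b(v,\yb,\mub_v)+\beta^0_v\big)\dd v .
\]
Under $\lambda$, $M$ is a continuous martingale with bracket $\int_0^\cdot a_r\dd r$. The frozen equation \eqref{eq:test} has Lipschitz coefficients, so its law is unique. Girsanov's theorem then gives
\[
\frac{\dd\lambda^\beta_s}{\dd\lambda}=\Lambda^\beta:=\exp\bigg(\int_0^sh_r^\top a_r^{-1}\dd M_r-\frac12\int_0^sh_r^\top a_r^{-1}h_r\dd r\bigg),\qquad h:=\beta-\beta^0 .
\]
The same holds with primes. By Lemma \ref{lem:support}, the set $\{w(\yb_s)\ne0\}$ has positive $\lambda$--measure. Let $\pi$ be $\lambda$ conditioned on this set. Then $\pi\ll\lambda$, and $\pi\ll\lambda'$ by \eqref{eq:match}. Using \eqref{eq:match} for $\beta$ and for $\beta^0$, we get $\Lambda^\beta w\lambda=\Lambda'^\beta w'\lambda'=\Lambda'^\beta w\lambda$. Hence
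\begin{equation}\label{eq:samedensity}
\Lambda^\beta=\Lambda'^\beta\quad\mbox{for all }\beta\in\Bc,\quad\pi\mbox{--a.s.}
\end{equation}

{\it Step 2: the martingale parts agree.} An absolutely continuous change of measure preserves semimartingales, brackets and stochastic integrals, see \cite[Chapter II]{Pr}. So $M$ and $M'$ are $\pi$--semimartingales, and therefore so is the deterministic function $\sigma_0(\bb-\bb')$. A deterministic semimartingale has finite variation \cite[Proposition I.4.28]{JS}. Thus $M-M'$ has finite variation and $\langle M\rangle=\langle M'\rangle$. By right--continuity, $a=a'$ on $[0,s)$, $\pi$--a.s. Now \eqref{eq:samedensity} reads
\[
\int_0^sh_r^\top a_r^{-1}\dd(M-M')_r=0\quad\mbox{for all }h\in\Bc-\beta^0,\quad\pi\mbox{--a.s.},
\]
and these are Stieltjes integrals. Since $U$ has non--empty interior, the functions $h$ span a dense subspace of $\Cc^n$. Hence $M=M'$ on $[0,s]$, $\pi$--a.s. Evaluate this identity on one path $\yb$. As $b$ is Lipschitz and $\sigma_0$ is injective, we obtain
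\begin{equation}\label{eq:gronwall}
\|\bb-\bb'\|_r\le C\int_0^r\mathcal W_2(\mub_v,\mub'_v)\dd v,\qquad r\le s .
\end{equation}

{\it Step 3: induction on the grid.} Suppose that $\bb=\bb'$ on $[0,t_i]$, which is true for $i=0$. Then $\alpha^0(\bb,\cdot)=\alpha^0(\bb',\cdot)$ on $[0,t_{i+1})$. By \eqref{eq:reporters}, $|\alpha_r-\alpha'_r|\le\|X-X'\|_r$ for $r<t_{i+1}$. Doob's inequality and Gronwall's lemma on $\Om^1$ give
\[
\mathcal W_2(\mub_r,\mub'_r)^2\le2\,\E^{\P^1}\big[\|X-X'\|_r^2\big]\le C\|\bb-\bb'\|_r^2,\qquad r<t_{i+1}.
\]
Insert this into \eqref{eq:gronwall} and apply Gronwall's lemma again. This shows that $\bb=\bb'$ on $[0,t_{i+1}\wedge s]$.
\end{proof}

\subsubsection{Polynomials of the conditional law}

In this subsection and the next one, we assume (S2) or (S3). Let $m_s:=\Lc(X_s|B)$.

Let $\Pf$ be the algebra of functions on $\R^n\times\Pc(\R^n)$ generated by the maps $(x,m)\mapsto\int\psi(x,y)m(\dd y)$, $\psi\in C^\infty_b$. An element has degree at most $p$ if it is a sum of products of at most $p$ generators. Functions of $x$ alone have degree $0$. For $F\in\Pf$, define
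\[
DF(x,m,y):=\partial_y\frac{\dd}{\dd\delta}F\big(x,(1-\delta)m+\delta\,\boldsymbol\delta_y\big)\Big|_{\delta=0},
\qquad\nabla F(x,m):=\sigma_0^\top\int DF(x,m,y)m(\dd y),
\]
where $\boldsymbol\delta_y$ is the Dirac mass at $y$. The following facts are immediate from Leibniz's rule.
\begin{itemize}
\item The components of $\nabla F$ belong to $\Pf$. If $m^z$ is the translate of $m$ by $\sigma_0z$, then $\nabla F(x,m)$ is the gradient of $z\mapsto F(x,m^z)$ at $z=0$.
\item If $F$ has degree at most $p\ge1$, the components of $DF(\cdot,\cdot,y)$ are elements of $\Pf$ of degree at most $p-1$.
\item If $DF(x,\cdot,\cdot)\equiv0$, then $F(x,\cdot)$ is constant.
\end{itemize}
Write $F_s:=F(X_s,m_s)$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd F_s=(\partial_xF)_s\cdot\dd X_s+(\nabla F)_s\cdot\dd B_s+\bigg(\rho^F_s+\int DF(X_s,m_s,\yb_s)\cdot u\;\mub_s(\dd\yb,\dd u)\bigg)\dd s,
\end{equation}
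with a \emph{continuous} process $\rho^F$. Indeed, for a generator, expand $\psi(X_s,\widetilde X_s)$, where $\widetilde X$ is a copy of $X$ with the same $B$ and independent private data, and integrate these data out. The terms collected in $\rho^F$ involve $b$, $\sigma$ and $\sigma_0$, but no control. They are continuous because $b$ and $\sigma$ do not depend on the law of the control. The product rule extends \eqref{eq:ito} to $\Pf$.

\medskip
Next we subtract the part of $F_s$ which is explained by the agent's own motion. Let $A:=\sigma\sigma^\top+\sigma_0\sigma_0^\top$, so that $A_s=\dd\langle X\rangle_s/\dd s$, and set
\[
F^\perp_s:=F_s-\int_0^sA_r^{-1}\frac{\dd\langle X,F\rangle_r}{\dd r}\cdot\dd X_r,\qquad
B^\perp_s:=B_s-\int_0^s\sigma_0^\top A_r^{-1}\dd X_r .
\]
Since $\dd\langle X,F\rangle/\dd s=A\,\partial_xF+\sigma_0\nabla F$, we have
\begin{equation}\label{eq:perp}
\dd F^\perp_s=(\nabla F)_s\cdot\dd B^\perp_s+\bigg(\rho^F_s+\int DF(X_s,m_s,\yb_s)\cdot u\;\mub_s(\dd\yb,\dd u)\bigg)\dd s .
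\end{equation}
The bracket of $B^\perp$ has the positive definite density
\begin{equation}\label{eq:bracket}
\mathrm I_\ell-\sigma_0^\top A^{-1}\sigma_0=\big(\mathrm I_\ell+\sigma_0^\top(\sigma\sigma^\top)^{-1}\sigma_0\big)^{-1}.
\end{equation}

\begin{lemma}\label{lem:noiseless}
Let $c_i,H_i\in\Pf$ for $0\le i\le k$, and set
\[
Z:=\sum_{i}\int_0^\cdot c_{i,s}\,\dd H^\perp_{i,s},\qquad w:=\sum_ic_i\,DH_i,\qquad\Psi_s(y,u):=w(X_s,m_s,y)\cdot u .
\]
Almost surely, the following holds on every open interval on which $\sum_i(c_i\nabla H_i)_s=0$. The process $Z$ has a right derivative, and this derivative differs from $\langle\mub_s,\Psi_s\rangle$ by a continuous function.
\end{lemma}

\begin{proof}
Almost surely, a stochastic integral is constant on every interval with rational endpoints on which its integrand vanishes. On such an interval, \eqref{eq:perp} shows that $Z$ is a primitive of the c\`adl\`ag function $\sum_ic_{i,s}\rho_s^{H_i}+\langle\mub_s,\Psi_s\rangle$.
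\end{proof}

\begin{lemma}\label{lem:nonvanish}
Let $F\in\Pf$. Almost surely, the following holds for every open interval $I$. If $F(X_s,m_s)=0$ for all $s\in I$, then $F(X_s,m)=0$ for all $s\in I$ and all $m\in\Pc(\R^n)$.
\end{lemma}

\begin{proof}
We use induction on the degree. There is nothing to prove in degree $0$. If $F_s=0$ on $I$, then $F^\perp$ is constant on $I$. Its bracket is then constant too, so that $(\nabla F)_s=0$ on $I$ by \eqref{eq:perp} and \eqref{eq:bracket}. Let $\Psi_s(y,u):=DF(X_s,m_s,y)\cdot u$. By Lemma \ref{lem:noiseless}, $\langle\mub_s,\Psi_s\rangle$ is continuous on $I$. Lemma \ref{lem:read} with $\Psi'=0$, followed by Lemma \ref{lem:support}, gives $DF(X_s,m_s,y)=0$ for all $s\in I$ and $y\in\R^n$.

Apply the induction hypothesis to the components of $DF(\cdot,\cdot,y)$, for $y\in\Q^n$. By continuity in $y$, we get $DF(X_s,\cdot,\cdot)\equiv0$ for $s\in I$. So $F(X_s,\cdot)$ is constant, and it vanishes at $m_s$.
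\end{proof}

\subsubsection{Construction of a noiseless signal}

Let $\Phi(x,m):=\int\phi(x,y)m(\dd y)$, so that $Y_s=\Phi_s$. For $F,G\in\Pf$, set
\[
\Gamma(F,G):=(\nabla F)^\top\gs(\Phi)\nabla G .
\]
Under (S2) we take $\gs:=\mathrm I_\ell$. Under (S3) we take $\gs(\Phi):=\det(A)\,(\mathrm I_\ell-\sigma_0^\top A^{-1}\sigma_0)$, with $A=\Phi^2+\sigma_0\sigma_0^\top$. In both cases $\gs$ is a polynomial, and it is positive definite on the closed convex hull of the range of $\phi$. In particular $\Gamma(F,G)\in\Pf$.

For $v\in\Q^d$ and $0\le k\le\ell$, define
\[
H_0:=v\cdot\Phi,\qquad H_{i+1}:=\Gamma(H_0,H_i).
\]
Let $c_0,\dots,c_k\in\Pf$ be the cofactors determined by
\begin{equation}\label{eq:cofactors}
\sum_{i=0}^kc_i\,\gamma_i=\det\big(\gamma_i,\ \Gamma(H_i,H_1),\dots,\Gamma(H_i,H_k)\big)_{0\le i\le k},\qquad\gamma\in\R^{k+1},
\end{equation}
so that $c_0=1$ when $k=0$. Denote by $Z^{v,k}$ and $w^{v,k}$ the corresponding objects of Lemma \ref{lem:noiseless}.

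\medskip
Call a process \emph{observable} if it is adapted to the usual augmentation of the filtration of $(X,\Up)$. If $F_s$ is observable, so is $F^\perp_s$. If $F_s$ and $G_s$ are observable, so is $\Gamma(F,G)_s$ in the cases that we need. Under (S3) it equals $\det(A_s)\,\dd\langle F^\perp,G^\perp\rangle_s/\dd s$. Under (S2), for $F$ and $G$ independent of $x$, it equals $\dd\langle F,G\rangle_s/\dd s$. Since $Y$ is observable, we conclude that
\begin{equation}\label{eq:observable}
\mbox{all the processes }Z^{v,k}\mbox{ are observable.}
\end{equation}

Let $E(x)\subset\R^\ell$ be the span of the vectors $\sigma_0^\top\partial_y\phi^l(x,y)$, where $y\in\R^n$ and $\phi^l$ runs over the components of $\phi$. Its dimension $k(x)$ is lower semi--continuous in $x$.

\begin{lemma}\label{lem:algebra}
Fix $x\in\R^n$ and let $k=k(x)$.
\begin{itemize}
\item[$(i)$] For every $v\in\Q^d$, we have $\sum_i(c_i\nabla H_i)(x,\cdot)\equiv0$.
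\item[$(ii)$] For some $v\in\Q^d$, the map $w^{v,k}(x,\cdot,\cdot)$ is not identically zero.
\end{itemize}
\end{lemma}

\begin{proof}
We omit $x$ from the notation.

$(i)$ If $z\perp E$, then $\phi$ and its derivatives in $y$ are invariant under translation by $\sigma_0z$. Hence so is each $H_i$, and $\nabla H_i\in E$. In \eqref{eq:cofactors}, let $\gamma_i$ be a fixed coordinate of $\nabla H_i$. Each of the $k+1$ columns is then obtained by applying a linear form on $E$ to the vectors $\nabla H_i$. Since $\dim E=k$, the columns are linearly dependent.

\medskip
$(ii)$ If $k=0$, then $w^{v,0}=\partial_y(v\cdot\phi)$, and it suffices to recall that $\phi$ is not constant. Assume from now on that $k\ge1$.

{\it Step 1: choice of $v$.} Let $\Sigma\subset\R^n$ be the union of the supports of the distributional Fourier transforms of the components of $\phi$. We claim that $\sigma_0^\top\Sigma$ spans $E$. If $z\perp E$, then $(p\cdot\sigma_0z)\widehat\phi(p)=0$, so $z\perp\sigma_0^\top\Sigma$. Conversely, let $z\perp\sigma_0^\top\Sigma$. The distribution $\widehat\phi$ has finite order, so it is annihilated by some power of $p\cdot\sigma_0z$. Thus $\phi$ is a polynomial on each line with direction $\sigma_0z$. Being bounded, it is constant on these lines, and $z\perp E$. This proves the claim.

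Choose $p_1,\dots,p_k\in\Sigma$ such that the vectors $e_l:=\sigma_0^\top p_l$ form a basis of $E$. For each $l$, the $v\in\R^d$ for which $p_l$ lies outside the support of $v\cdot\widehat\phi$ form a proper linear subspace. We fix a rational $v$ outside these $k$ subspaces. Suppose, for a contradiction, that $w^{v,k}\equiv0$.

\medskip
{\it Step 2: an identity between jets.} By the \emph{jet} of a smooth function on $E$ we mean its Taylor polynomial of order $k+1$ at $0$. For a smooth $\fs:E\to\R^d$, put $\Hs_0[\fs]:=v\cdot\fs$ and $\Hs_{i+1}[\fs]:=(\nabla\Hs_0[\fs])^\top\gs(\fs)\nabla\Hs_i[\fs]$, where $\nabla$ is now the usual gradient on $E$. For two such functions $\fs,\fs'$, let $\varpi(\fs;\fs')$ be the value at $z=0$ of
\[
\det\bigg(\frac{\dd}{\dd\delta}\Hs_i[\fs+\delta\fs']\Big|_{\delta=0},\ \Big((\nabla\Hs_i[\fs])^\top\gs(\fs)\nabla\Hs_l[\fs]\Big)_{1\le l\le k}\bigg)_{0\le i\le k}.
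\]
This is a polynomial in the jets of $\fs$ and $\fs'$.

Let $\fs_m(z):=\Phi(m^z)$. Then $H_i(m^z)=\Hs_i[\fs_m](z)$. Therefore the map $y\mapsto\varpi(\fs_m;\fs_{\boldsymbol\delta_y}-\fs_m)$ has gradient $w^{v,k}(m,y)=0$. Its integral against $m$ is zero, because $\varpi$ is linear in its second argument. So this map vanishes, and $\varpi(\fs_m;\fs_{m'}-\fs_m)=0$ for all $m,m'$.

The jets of the functions $\fs_m$ form a convex set in a finite--dimensional space. It has non--empty interior in its affine hull $\Jc$. Let $\Jc_0$ be the direction space of $\Jc$. As $\varpi$ is a polynomial,
\begin{equation}\label{eq:varpi}
\varpi(\fs;\fs')=0\quad\mbox{whenever the jet of $\fs$ is in $\Jc$ and the jet of $\fs'$ is in $\Jc_0$.}
\end{equation}

{\it Step 3: some elements of $\Jc$.} Let $m$ be uniform on a ball of radius $R$. By the divergence theorem, all derivatives of $\fs_m$ of positive order are $O(1/R)$. Letting $R\to\infty$ along a subsequence, we see that $\Jc$ contains a constant $\bar\phi$. It lies in the closed convex hull of the range of $\phi$, so $\gs(\bar\phi)$ is positive definite.

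Next, $v\cdot\Jc_0$ contains the jets of $\cos(e_l\cdot z)$ and $\sin(e_l\cdot z)$. To see this, write a linear form on scalar jets as $f\mapsto P(\nabla)f(0)$, with $P$ a real polynomial on $E$. If it vanishes on $v\cdot\Jc_0$, then $P(\sigma_0^\top\partial_y)(v\cdot\phi)$ is constant, where $P$ is extended to $\R^\ell$ by orthogonal projection. So $P(\mathrm i\sigma_0^\top p)\,v\cdot\widehat\phi(p)$ is supported at the origin. Since $p_l\ne0$ lies in the support of $v\cdot\widehat\phi$, we get $P(\mathrm ie_l)=0$. The form thus vanishes on both jets, which proves the assertion.

For $\delta>0$, define
\[
f(z):=\sum_{l=1}^k\delta^l\cos(e_l\cdot z),\qquad h_0:=f,\qquad h_{i+1}:=(\nabla f)^\top\gs(\bar\phi)\nabla h_i .
\]
Given $z\in E$, choose $\mathsf u$ with jet in $\Jc_0$ such that $v\cdot\mathsf u$ has the same jet as $f(z+\cdot)$. For $i\ge1$, the value and gradient at $0$ of $\Hs_i[\bar\phi+r\mathsf u]$ are polynomials in $r$, equal to $r^{i+1}(h_i,\nabla h_i)(z)+O(r^{i+2})$. The same is true for $i=0$ after subtracting the constant $v\cdot\bar\phi$. By \eqref{eq:varpi}, $\varpi(\bar\phi+r\mathsf u;r\mathsf u)=0$ for all $r$. The coefficient of the lowest power of $r$ gives
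\begin{equation}\label{eq:det}
\det\Big((i+1)h_i,\ \big((\nabla h_i)^\top\gs(\bar\phi)\nabla h_l\big)_{1\le l\le k}\Big)_{0\le i\le k}=0\quad\mbox{on }E .
\end{equation}

{\it Step 4: the identity fails near the maximum of $f$.} Choose linear coordinates on $E$ in which $(\nabla h)^\top\gs(\bar\phi)\nabla h'$ becomes the standard scalar product of the gradients. The Hessian of $-f$ at $0$ is the quadratic form $\sum_l\delta^l(e_l\cdot z)^2$. By the min--max principle, its $l$--th largest eigenvalue lies between $\delta^l/C$ and $C\delta^l$. Fix $\delta$ so small that these eigenvalues are distinct. After a rotation,
\[
f(z)=f(0)+\frac12\sum_l\kappa_lz_l^2+O(|z|^3),
\]
with $f(0)>0$ and distinct non--zero numbers $\kappa_l$. By induction, $h_i(z)=\frac12\sum_l(2\kappa_l)^i\kappa_lz_l^2+O(|z|^3)$ for $i\ge1$.

Take $z=r(1,\dots,1)$. For $i\ge1$ we have $h_i(z)=O(r^2)$. For $i\ge0$ we have $\nabla h_i(z)=r\mathsf v_i+O(r^2)$, where $\mathsf v_i:=((2\kappa_l)^i\kappa_l)_{1\le l\le k}$. Expanding along the first column, the determinant in \eqref{eq:det} equals
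\[
r^{2k}\Big(f(0)\det(\mathsf v_i\cdot\mathsf v_l)_{1\le i,l\le k}+O(r)\Big).
\]
By Vandermonde's formula, $\mathsf v_1,\dots,\mathsf v_k$ are linearly independent. So this quantity is not zero for small $r\ne0$, which contradicts \eqref{eq:det}.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem \ref{thm:reveal}}

Let $\alpha$ be the control \eqref{eq:reporters}, and fix $\theta\in(0,T]$. We claim that there is a Borel set $\Om_*\subset\Om^0_*\times\Om^1$ of full measure with the following property. If $\om,\om'\in\Om_*$ give the same path of $(X,\Up)$ on $[0,\theta]$, then every open interval $I\subset(0,\theta)$ contains a matching time for $(\bb,\bb'):=(B(\om),B(\om'))$.

\medskip
{\it Case {\rm(S1)}.} The signal $Y$ is the right derivative of $\Up$, so $Y(\om)=Y(\om')$ on $I$. Apply Lemma \ref{lem:read} with $\Psi_s=\Psi'_s$ equal to a component of $\phi(X_s(\om),\cdot,\cdot)$. For every $s\in I$, there is $u$ in the interior of $U$ such that some entry of $\partial_u\phi(X_s(\om),\cdot,u)$ is not identically zero. So every $s\in I$ is a matching time.

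\medskip
{\it Cases {\rm(S2)} and {\rm(S3)}.} There are countably many pairs $(v,k)$. We may therefore choose $\Om_*$ so that the following properties hold on it, for all of them.
\begin{itemize}
\item The restriction of $Z^{v,k}$ to $[0,\theta)$ is a fixed function of the restriction of $(X,\Up)$ to $[0,\theta]$. This is possible by \eqref{eq:observable}.
\item The conclusion of Lemma \ref{lem:noiseless} holds for $Z^{v,k}$.
\item The conclusion of Lemma \ref{lem:nonvanish} holds for all components of $w^{v,k}(\cdot,\cdot,y)$, $y\in\Q^n$.
\end{itemize}
The map $s\mapsto k(X_s(\om))$ is lower semi--continuous and takes finitely many values. After shrinking $I$, we may assume that it equals a constant $k$ on $I$. Fix $s_0\in I$, and take $v$ from Lemma \ref{lem:algebra}$(ii)$ at $x=X_{s_0}(\om)$. There are $y\in\Q^n$ and an index $l$ such that the component $w_l^{v,k}(X_{s_0}(\om),\cdot,y)$ is not identically zero. By Lemma \ref{lem:nonvanish}, there is $s\in I$ such that
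\[
w:=w_l^{v,k}\big(X_s(\om),m_s(\bb),\cdot\big)\not\equiv0 .
\]
By Lemma \ref{lem:algebra}$(i)$, Lemma \ref{lem:noiseless} applies on $I$ to both $\om$ and $\om'$. Since $Z^{v,k}(\om)=Z^{v,k}(\om')$ on $I$, the two corresponding test functions satisfy the hypothesis of Lemma \ref{lem:read}. This gives \eqref{eq:match} with $w':=w^{v,k}_l(X_s(\om),m_s(\bb'),\cdot)$, and the claim is proved.

\medskip
By the claim, Lemma \ref{lem:identify} and continuity, $B_{\theta\wedge\cdot}$ is constant on the fibres of the Borel map $(X,\Up)_{\theta\wedge\cdot}$ on $\Om_*$. On a standard Borel space this implies that it is a Borel function of that map, by Blackwell's theorem \cite[Theorem III.26]{DM}. Since $\theta$ is arbitrary, $B$ is adapted to the completed filtration $(\Hc_s)$ generated by $(\eta,X,\Up)$. Hence so is $\mub$.

It remains to recover $W$. Suppose that it is adapted to $(\Hc_s)$ on $[0,t_i]$. Then $\zeta_i$ is $\Hc_{t_i}$--measurable, so $\alpha$ is adapted to $(\Hc_s)$ on $[t_i,t_{i+1})$ by \eqref{eq:reporters}. The formula
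\[
\dd W_s=\sigma(s,X,\mub_s)^{-1}\big(\dd X_s-(b(s,X,\mub_s)+\alpha_s)\dd s-\sigma_0\dd B_s\big)
\]
shows that $W$ is adapted to $(\Hc_s)$ on $[0,t_{i+1}]$. By induction, $\Hc_s=\Fc_s$ for all $s$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

Simple controls are dense in $\Ac$ for the norm of $L^2(\dd s\otimes\dd\P)$: on each interval of a fine uniform grid, use the average of the control over the previous interval. Passing from $\alpha^0$ to the control $\alpha$ of \eqref{eq:reporters} costs at most $C\sqrt\eps$ in this norm. By Lemma \ref{lem:wellposed}, it is thus enough to approximate this $\alpha$.

Put $O:=(X,\Up)$. By Theorem \ref{thm:reveal}, $\zeta_i$ is almost surely a Borel function of $(\eta,O_{t_i\wedge\cdot})$. If the volatility reveals the signal, $\Up$ can be computed from $X$ and $\langle X\rangle$, and we take $O:=X$ instead.

Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on a metric space, and the projection on $U$ is $1$--Lipschitz. So for any $\delta_i>0$ there is a $U$--valued Lipschitz map $f_i$, with some constant $K_i$, such that
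\[
\E\big[|\zeta_i-f_i(\eta,O_{t_i\wedge\cdot})|^2\big]\le\delta_i .
\]
Define a feedback $\as$ by \eqref{eq:reporters}, with $\alpha^0_s$ replaced by $f_i(\eta,O_{t_i\wedge\cdot})$ for $s\in[t_i,t_{i+1})$. Let $\widetilde O$ be the observation generated by $\alpha^\as$, and let $\Delta(s):=\E\int_0^s|\alpha^\as_r-\alpha_r|^2\dd r$. By Lemma \ref{lem:wellposed}, $\E[\|\widetilde O-O\|_s^2]\le C\Delta(s)$. The maps $q^j$ are $1$--Lipschitz, so for $s\in[t_i,t_{i+1})$
\[
\E\big[|\alpha^\as_s-\alpha_s|^2\big]\le C\Delta(s)+CK_i^2\Delta(t_i)+2\delta_i .
\]
Gronwall's lemma gives $\Delta(t_{i+1})\le C\big((1+K_i^2)\Delta(t_i)+\delta_i\big)$, with $C$ independent of the maps $f_i$. Therefore
\[
\Delta(T)\le\sum_{i=0}^{N-1}C^{N-i}\,\delta_i\prod_{l>i}(1+K_l^2).
\]
The factor multiplying $\delta_i$ only involves the maps $f_l$ with $l>i$. Choosing $(\delta_i,f_i)$ in the order $i=N-1,\dots,0$, we can make $\Delta(T)$ as small as we wish. \qed

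\subsubsection{Proof of Theorem \ref{thm:gap}}

Choose a unit vector $e\in\R^\ell$ orthogonal to $\sigma_0^\top c$, and $c'\in\R^n$ with $\sigma_0^\top c'=e$. Let $u_*$ be an interior point of $U$, $\mathbf e$ a unit vector of $\R^n$, and $\Pi$ the projection on $U$. Set
\[
S(s,\nub):=\int c'\cdot(\yb_s-\yb_0)\dd\nub,\qquad L(s,\xb,\nub,u):=-\big|u-\Pi\big(u_*+S(s,\nub)\mathbf e\big)\big|^2 .
\]
Equation \eqref{eq:state} with $\alpha_s=\Pi(u_*+S(s,\mub_s)\mathbf e)$ is a McKean--Vlasov equation with Lipschitz coefficients. It has a solution, so $V(0,\nu)=0$.

\medskip
Now let $\alpha$ be adapted to $(\eta,X,\Up)$. The constants below do not depend on $\alpha$. Put $G:=e\cdot B$. Since the drift is bounded,
\begin{equation}\label{eq:SG}
|S(s,\mub_s)-G_s|\le Cs .
\end{equation}
Let $\gamma_s:=\E[c\cdot(b+\alpha_s)|B]\,\sigma_0^\top c/|\sigma_0^\top c|^2$ if $c\ne0$, and $\gamma:=0$ otherwise. Define
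\[
B^*:=B+\int_0^\cdot\gamma_s\dd s,\qquad W^*:=W+\int_0^\cdot\sigma^{-1}(b+\alpha_s-\sigma_0\gamma_s)\dd s .
\]
The added drifts are bounded. So $(W^*,B^*)$ is a Brownian motion under an equivalent probability $\P^*$, with $\E^{\P^*}[(\dd\P/\dd\P^*)^2]\le C$. We have $e\cdot B^*=G$.

Set $\widetilde B:=B^*-eG$, $f:=\sigma_0e$, $\Xi:=(\sigma\sigma^\top+ff^\top)^{1/2}$ and $\varsigma:=(1-|\Xi^{-1}f|^2)^{1/2}$. Note that $\varsigma^{-2}=1+|\sigma^{-1}f|^2$ is bounded. Define
\[
\widehat W:=\int_0^\cdot\Xi_s^{-1}(\sigma\,\dd W^*_s+f\,\dd G_s),\qquad
\check W:=\int_0^\cdot\varsigma_s^{-1}\big(\dd G_s-\Xi_s^{-1}f\cdot\dd\widehat W_s\big).
\]
By L\'evy's theorem, under $\P^*$ the processes $\widehat W$, $\check W$ and $\widetilde B$ are independent Brownian motions, the last one in $e^\perp$. They are independent of $(\eta,X_0)$. Moreover
\[
Y=Y_0+c\cdot\sigma_0\widetilde B,\qquad\dd X_s=\Xi_s\dd\widehat W_s+\sigma_0\dd\widetilde B_s,
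\]
and $\Xi_s$ is a Lipschitz function of $(s,X_{s\wedge\cdot},Y_s)$. Hence $X$, $Y$, $\varsigma$ and $\alpha$ are measurable with respect to $(\eta,X_0,\widehat W,\widetilde B)$. Conditionally on these variables,
\[
G_s=\int_0^s\Xi_r^{-1}f\cdot\dd\widehat W_r+\int_0^s\varsigma_r\dd\check W_r
\]
is Gaussian under $\P^*$, with variance at least $s/C$. So, for almost every $s$, the event $\{|\mathbf e\cdot(\alpha_s-u_*)-G_s|\le\delta\sqrt s\}$ has $\P^*$--probability at most $C\delta$. By the Cauchy--Schwarz inequality, its $\P$--probability is at most $C\sqrt\delta$. Fix $\delta>0$ such that this is at most $1/2$.

By \eqref{eq:SG}, there is $s_0>0$, independent of $\alpha$, with the following two properties for $s\le s_0$. First, $|S(s,\mub_s)-G_s|\le\delta\sqrt s/2$. Second, $u_*+S(s,\mub_s)\mathbf e\in U$ with probability at least $3/4$. So $L\le-\delta^2s/4$ with probability at least $1/4$, for almost every $s\le s_0$. Thus $J(\alpha)\le-\delta^2s_0^2/32$. \qed

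\subsubsection{Proof of Corollaries \ref{cor:dpp} and \ref{cor:N}}

Under the conditions of Corollary \ref{cor:dpp}, the Lipschitz, continuity and growth assumptions of \cite{DPT1} hold. We use two results of that paper. The first is that $V_S=V_W$ \cite[Theorem 3.4]{DPT1}. The second is that every weak control, and hence every $\alpha\in\Ac$, satisfies
\[
J(\alpha)\le\E\bigg[\int_t^\tau L(s,X^\alpha_{s\wedge\cdot},\mub^\alpha_s,\alpha_s)\dd s+V_W(\tau,\mu^\alpha_\tau)\bigg]\le V_W(t,\nu),
\]
see \cite[Theorem 3.1]{DPT1} and the first display in its proof. By Theorem \ref{thm:main}, $V_Y=V=V_W$ at every initial condition. Taking the supremum over $\alpha=\alpha^\as$ proves Corollary \ref{cor:dpp}. The argument for $V_X$ is identical.

\medskip
For Corollary \ref{cor:N}, Theorem \ref{thm:main} shows that it suffices to prove $J^N(\as)\to J(\alpha^\as)$ for a fixed feedback. We use the synchronous coupling of Sznitman \cite{Sz}. Let $(X^i,\Up^i,\alpha^i)$ be the limiting closed--loop solution built from the data of agent $i$. Let $e_N(s)$ be the expected squared $\mathcal W_2$--distance between $\mub_s$ and the empirical measure of $(X^i_{s\wedge\cdot},\alpha^i_s)_{i\le N}$. These variables are i.i.d.\ given $B$. By the law of large numbers and dominated convergence, $\int_t^Te_N(s)\dd s\to0$.

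All closed--loop coefficients are Lipschitz. By Gronwall's lemma, the mean square distance between $(X^i,\Up^i,\alpha^i)$ and the corresponding processes of the $N$--agent system is at most $C\int_t^Te_N(s)\dd s$. The rewards are continuous with quadratic growth, so their expectations converge. \qed

\appendix
\section{Two facts on controlled McKean--Vlasov SDEs}

\begin{lemma}\label{lem:wellposed}
Let $\as(s,\om,\xb,\zb)$ be $U$--valued, progressive, and uniformly Lipschitz in $(\xb,\zb)\in\Cc^n\times\Cc^d$. Then \eqref{eq:state} and \eqref{eq:signal}, with $\alpha_s=\as(s,\om,X_{s\wedge\cdot},\Up_{s\wedge\cdot})$, have a unique square--integrable solution. For $\alpha,\alpha'\in\Ac$,
\[
\E\big[\|X^\alpha-X^{\alpha'}\|_s^2+\|\Up^\alpha-\Up^{\alpha'}\|_s^2\big]\le C\,\E\int_t^s|\alpha_r-\alpha'_r|^2\dd r ,
\]
and $J$ is continuous on $\Ac$ for the norm of $L^2(\dd s\otimes\dd\P)$.
\end{lemma}

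\begin{proof}
For two pairs $(X,\alpha)$ and $(X',\alpha')$, we have $\mathcal W_2(\mub_s,\mub'_s)^2\le\E[\|X-X'\|_s^2+|\alpha_s-\alpha'_s|^2\,|B]$. With this bound, existence and uniqueness follow by Picard iteration on $(X,\Up)$, as in \cite[Theorem A.3]{DPT1}. The estimate follows from Doob's inequality and Gronwall's lemma. Convergence of the controls in $L^2$ thus implies that all arguments of $L$ and $g$ converge in $L^2$. The continuity of $J$ follows by uniform integrability.
\end{proof}

\begin{lemma}\label{lem:support}
In the setting of Section {\rm\ref{sec:reporters}}, let $\bb\in\Om^0_*$, $\beta\in\Bc$ and $s>0$. Then the law of $\yb_s$ under $\lambda^\beta_s(\bb)$ has full support in $\R^n$.
\end{lemma}

\begin{proof}
Write $\widehat X:=\widehat X^\beta(\bb,\cdot)$, and fix $y\in\R^n$ and $\delta\in(0,s)$. Add the drift $(y-\widehat X_{s-\delta})/\delta$ on $[s-\delta,s]$. It is bounded conditionally on the past at time $s-\delta$, and $\sigma^{-1}$ is bounded. Girsanov's theorem therefore gives a probability $\P^\delta$ equivalent to $\P^1$, and a $\P^\delta$--Brownian motion $W^\delta$, such that
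\[
\widehat X_s-y=\int_{s-\delta}^s(b+\beta_r)\dd r+\int_{s-\delta}^s\sigma\,\dd W^\delta_r+\sigma_0(\bb_s-\bb_{s-\delta}).
\]
By Gronwall's lemma, $\E^{\P^\delta}[\|\widehat X\|_s^2]$ is bounded uniformly in $\delta$. Hence $\E^{\P^\delta}[|\widehat X_s-y|^2]\to0$ as $\delta\to0$. Every ball centred at $y$ thus contains $\widehat X_s$ with positive probability under some $\P^\delta$, and therefore under $\P^1$.
\end{proof}

\end{document}
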